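\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\begin{center}
\Large\bf Series tests for the near critical reflecting random walk:\\ the exact range of $\ell^p$-perturbations
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\begin{minipage}[c]{12cm}
\begin{center}\textbf{Abstract}\end{center}
This paper deals with reflecting random walks on the half line whose jump laws converge, with relative errors in $\ell^p$, to a centred lattice law of finite variance. Hong and Zhou gave a series test for positive recurrence when the jumps lie in $\{-1,0,1,2\}$ and $p\le2$. For each limit law we find all $p\in(1,\infty)$ for which the test is valid. It holds for every $\ell^p$-perturbation with drift towards the origin if and only if $p\le 2$, the upward jumps have a stretched exponential moment of order $1-1/p$, and the downward jumps have a weak moment of order $p+1$ (a third moment when $p=2$). Otherwise we construct a monotone counterexample. When the drift may have either sign, the tests for positive recurrence and for transience both hold for every $\ell^p$-perturbation if and only if $p\le2$ and both tails have the stretched exponential moment.

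\medskip
\textbf{Keywords:}\quad random walk, asymptotically zero drift, positive recurrence, stationary measure, Linnik's condition.\\
\textbf{Mathematics Subject Classification}: Primary 60J10; Secondary 60G50, 39A06
\end{minipage}
\end{center}

\section{Introduction and Main Results}
\subsection{The background and motivation}

Let $\xi$ be an integer-valued random variable with law $(p_k)_{k\in\Z}$. Throughout the paper, $\E\xi=0$, $0<\sigma^2=\E\xi^2<\infty$, and the support of $\xi$ has greatest common divisor $1$. Let $X=\{X_m\}_{m\ge0}$ be the Markov chain on $\{0,1,2,\ldots\}$ which moves from $i$ to $(i+\xi_i)^+$, where $\xi_i$ has law $(p_k(i))_{k\in\Z}$. We assume that $X$ is irreducible and that, for all $k\ne0$,
\begin{equation}\label{pert}
|p_k(i)-p_k|\le K\ep_i\,p_k\quad(i\ge1),\qquad p_k(0)\le Kp_k,
\end{equation}
where $K\ge1$, $0\le\ep_i\le 1/(2K)$ and $\ep_i\to0$. (Irreducibility is automatic if $p_k(0)=p_k$.) We call $X$ an {\it $\ell^p$-perturbation} if $(\ep_i)$ can be taken in $\ell^p$. For $p=\infty$ this adds nothing to $\ep_i\to0$. Put
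\[
d_i=-\E\xi_i,\qquad \beta=\frac2{\sigma^2},\qquad V_n=\beta\sum_{i=1}^{n-1}d_i .
\]
The walk is {\it inward} if $d_i\ge0$ for all $i\ge1$. Let $T=\inf\{m>0:X_m=0\}$ and $\mu(i)=\E^0\sum_{m<T}1_{\{X_m=i\}}$. If $X$ is recurrent, $\mu$ is its stationary measure.

By analogy with a diffusion in the potential $V$, one expects that
\begin{align}
X\text{ is positive recurrent}&\iff\sum_n e^{-V_n}<\infty,\label{P}\\
X\text{ is transient}&\iff\sum_n e^{V_n}<\infty,\label{T}
\end{align}
and that, in the recurrent case,
\begin{equation}\label{S}
\mu(n)\sim c\,e^{-V_n}\quad\text{for some }c\in(0,\infty).
\end{equation}
Hong and Zhou \cite{HZ} obtained (\ref{P}), and the logarithmic tail asymptotic of $\mu$, for a family of monotone inward $\ell^p$-perturbations of the $(1,2)$-walk, whose jumps lie in $\{-1,0,1,2\}$. They assumed $p\le2$, as required by the discrete Hartman--Wintner theorem of Benzaid and Lutz \cite{BL}. Is this restriction needed? And what replaces it when the jumps are unbounded?

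The general theory of chains with asymptotically zero drift goes back to Lamperti \cite{La}; see \cite{MAI,MP} for refinements. The most complete results known to us are those of Denisov, Korshunov and Wachtel \cite{DKW13,DKW}. They allow unbounded jumps and give exact tail asymptotics, but they compare the drift with a regular decreasing function. A general $\ell^p$ sequence, even a monotone one, need not admit such a comparison. For the $2\times2$ matrices attached to the $(1,2)$- and $(2,1)$-walks, Wang and Sun \cite{WS} compared the matrix product with the product of the spectral radii, under bounded variation and further regularity. Wang \cite{W} removed these assumptions by using tails of continued fractions in place of the spectral radii.

Here both questions are answered for every $\xi$. The bound $p\le2$ can never be relaxed for the whole class of perturbations, and below it the two tails of $\xi$ limit $p$ in very different ways.

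\subsection{Main results}

\subsubsection{\it Criteria for recurrence: the exact range of $p$}
For $1<p\le\infty$ consider the two conditions
\[
(C_p^{\pm})\qquad\E\exp\{c\,(\xi^{\pm})^{1-1/p}\}<\infty\quad\text{for some }c>0,
\]
where $\xi^+$ and $\xi^-$ are the positive and negative parts of $\xi$.

\begin{theorem}\label{t1}
Let $1<p<\infty$. The following are equivalent.

(i) The test (\ref{P}) holds for every inward $\ell^p$-perturbation.

(ii) The relation (\ref{S}) holds for every inward $\ell^p$-perturbation.

(iii) $p\le2$, the condition $(C_p^+)$ holds, and
\[
\PP(\xi<-x)=O(x^{-p-1})\ \text{ if }p<2,\qquad \E(\xi^-)^3<\infty\ \text{ if }p=2 .
\]
\end{theorem}

For example, let $\log\PP(\xi>x)\asymp-x^{a}$ and $\PP(\xi<-x)\asymp x^{-b}$, with $0<a<1$, $b>2$ and $b\neq3$. Then the admissible exponents are exactly those with
\[
p\le\min\Big\{2,\ \frac1{1-a},\ b-1\Big\}.
\]

\begin{theorem}\label{t2}
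Let $1<p<\infty$. The tests (\ref{P}) and (\ref{T}) both hold for every $\ell^p$-perturbation if and only if $p\le2$ and both $(C_p^+)$ and $(C_p^-)$ hold. In that case every recurrent $\ell^p$-perturbation satisfies (\ref{S}).
\end{theorem}

\noindent{\bf Remark}~ If $p\le2$, replacing $\beta d_i$ by $2d_i/\E\xi_i^2$ changes $V_n$ by a convergent sequence. So in this range the theorems apply equally to the tests written with local second moments. Conditions like $(C_p^\pm)$ are familiar from Linnik's theory of zones of normal convergence \cite{IL}. There too, the exponent $1/2$ is the point beyond which the third moment enters.

\subsubsection{\it Tail asymptotic of the stationary measure}
On the logarithmic scale, only the upward jumps matter.

\begin{theorem}\label{t3}
Let $1<p\le\infty$. Then $\log\mu(n)\sim-V_n$ for every inward $\ell^p$-perturbation with $V_n\to\infty$ if and only if $(C_p^+)$ holds.
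\end{theorem}

\subsubsection{\it Counterexamples}
A {\it direction} is a finitely supported sequence $g=(g_k)$ with $\sum g_k=0$ and $\gamma:=-\sum kg_k>0$. We also require that $g_k=0$ when $k\ne0$ and $p_k=0$, and that $g_0\ge0$ when $p_0=0$. A {\it monotone perturbation in the direction $g$} is a walk with
\begin{equation}\label{dir}
p_k(i)=p_k+\ep_ig_k\qquad(i\ge1),
\end{equation}
where $(\ep_i)$ is positive and nonincreasing, $\ep_1$ is small and $\ep_i\to0$. Any admissible law may be fixed at the origin. Such a walk is inward, and $V_n=\kappa\sum_{i=1}^{n-1}\ep_i$ with $\kappa=\beta\gamma$. Define
\[
\Phi(t)=t\,\E\big[\xi^2\min\{1,t|\xi|\}\big],\qquad
\Lambda=\kappa\,\E\xi^3+3\sum_kk^2g_k\quad(\text{if }\E|\xi|^3<\infty).
\]

\begin{theorem}\label{t4}
Let $1<p\le\infty$ and let $g$ be a direction.

(a) If $(C_p^+)$ fails, there is a monotone $\ell^p$-perturbation in the direction $g$ which is null recurrent although $V_n/\log n\to+\infty$.

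(b) If $(C_p^-)$ fails, there is an $\ell^p$-perturbation which is recurrent although $V_n/\log n\to-\infty$.

(c) Suppose that $(C_p^+)$ holds. Let $\psi:(0,1]\to(0,\infty)$ be nondecreasing, with $\psi(t)\ge t^p$ if $p<\infty$, and
\[
\int_0^1\frac{\psi(t)}{t^2}\,dt<\infty,\qquad\liminf_{t\to0}\frac{\psi(t)}{\Phi(t)}=0 .
\]

(c1) If $\E|\xi|^3=\infty$ or $\Lambda<0$, there is a monotone perturbation in the direction $g$, with $\sum\psi(\ep_i)<\infty$, which is positive recurrent although $\sum e^{-V_n}=\infty$.

(c2) If $\Lambda>0$, there is such a perturbation which is null recurrent although $\sum e^{-V_n}<\infty$.
\end{theorem}

For the walk of \cite{HZ}, square summability therefore cannot be relaxed even by a logarithmic factor.

\begin{corollary}\label{cor}
Let $\xi\in\{-1,0,1,2\}$, with $p_1,p_2>0$ and $q:=p_{-1}=p_1+2p_2$. For $i\ge1$ let
\[
p_{-1}(i)=q+\ep_i,\qquad p_1(i)=p_1-\ep_i,\qquad p_2(i)=p_2-\ep_i,
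\]
where the $\ep_i\ge0$ are small and tend to $0$. Put $\kappa=4/(q+p_2)$.

(1) If $\sum\ep_i=\infty$, then $\log\mu(n)\sim-\kappa\sum_{i<n}\ep_i$.

(2) If $\sum\ep_i^2<\infty$, then $\mu(n)\sim c\exp(-\kappa\sum_{i<n}\ep_i)$ for some $c>0$.

(3) For each positive nondecreasing $\psi$ with $\psi(t)=o(t^2)$ as $t\to0$, there is a nonincreasing sequence with $\sum\psi(\ep_i)<\infty$ and $\sum_n\exp(-\kappa\sum_{i<n}\ep_i)=\infty$ for which $X$ is positive recurrent.
\end{corollary}

\noindent{\bf Remark}~ Part (2) is essentially due to \cite{HZ}. The constant is given there as $4/q$, because the factor $1-\lambda_2=1+p_2/q$ (in the notation of that paper) is lost in the final computation. The appearance of higher moments for slowly decaying regular drifts is known; see \cite[Chapter 6]{DKW} and compare \cite{WS}. That effect lies behind Theorem \ref{t4}(c) when $\E|\xi|^3<\infty$. The case $\Lambda=0$ has to be excluded: for $p_{\pm1}(i)=\frac12\mp\ep_i$, the classical product formula gives (\ref{P}) on all of $\ell^3$.

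\medskip
Section \ref{s2} deduces Theorems \ref{t1}--\ref{t3} from Theorem \ref{t4} and one proposition, and then proves that proposition. Section \ref{s3} constructs the counterexamples and proves the corollary. Positive constants $c,C$ may depend on the walk and may change from line to line.

\section{Proof of Theorems \ref{t1}--\ref{t3}}\label{s2}

We shall need the following classical result.

\begin{proposition}[Wiener \cite{Wi}]\label{wiener}
If $h\in\ell^1(\Z)$ and $\sum_kh(k)e^{ik\theta}\ne0$ for all real $\theta$, then $\tilde h*h=1_{\{0\}}$ for some $\tilde h\in\ell^1(\Z)$.
\end{proposition}

The positive results are collected in the next statement, which is proved in the rest of this section.

\begin{proposition}\label{main}
Every inward walk is recurrent. Moreover, let $X$ be an $\ell^p$-perturbation and assume $(C_p^+)$.

(I) Let $1<p\le\infty$ and let $X$ be inward. If $V_n\to\infty$, then $\log\mu(n)\sim-V_n$. If $\sum\Phi(\ep_n)<\infty$, then (\ref{S}) holds.

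(II) Let $1<p\le2$ and assume $(C_p^-)$. Then (\ref{P}) and (\ref{T}) hold, and so does (\ref{S}) if $X$ is recurrent.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t1}]
For $0<t\le1$ we have $\Phi(t)\ge\sigma^2t^2$, and $\Phi(t)/t^2\uparrow\E|\xi|^3$ as $t\downarrow0$. Also
\[
\frac{\PP(|\xi|\ge1/t)}t\le\Phi(t)\le3t^2\!\int_0^{1/t}\!x^2\,\PP(|\xi|>x)\,dx+2t\!\int_{1/t}^\infty\! x\,\PP(|\xi|>x)\,dx .
\]
Hence (iii) says exactly that $(C_p^+)$ holds and $\Phi(t)=O(t^p)$. So Proposition \ref{main} gives (iii)$\Rightarrow$(ii)$\Rightarrow$(i).

Suppose that (iii) fails. Take $a<0<b$ in the support of $\xi$, and consider the directions $1_{\{0\}}-1_{\{b\}}$ and $1_{\{a\}}-1_{\{b\}}$. If $\E|\xi|^3<\infty$, their values of $\Lambda/\gamma$ are $\beta\E\xi^3-3b$ and $\beta\E\xi^3-3(a+b)$, so we can choose one with $\Lambda\ne0$. Otherwise choose either. If $(C_p^+)$ fails, Theorem \ref{t4}(a) refutes (i). If it holds, then $\Phi(t)\neq O(t^p)$, and Theorem \ref{t4}(c) with $\psi(t)=t^p$ refutes (i).
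\end{proof}

\begin{proof}[Proof of Theorems \ref{t2} and \ref{t3}]
Sufficiency is contained in Proposition \ref{main}. If $p>2$ or $(C_p^+)$ fails, Theorem \ref{t1} gives a counterexample to (\ref{P}). If $(C_p^-)$ fails, Theorem \ref{t4}(b) gives one to (\ref{T}). Finally, the walk of Theorem \ref{t4}(a) cannot satisfy $\log\mu(n)\sim-V_n$, since $\mu$ would then be summable.
\end{proof}

\subsection{An identity for the stationary measure}
Define
\[
h_i(k)=\begin{cases}\E(\xi_i-k)^+,&k\ge1,\\ \E(k-\xi_i)^+,&k\le0,\end{cases}
\]
and define $h(k)$ from $\xi$ in the same way. Put $\ep_0=1$. A zero jump contributes nothing to these expectations, so (\ref{pert}) gives
\begin{equation}\label{hi}
|h_i(k)-h(k)|\le K\ep_ih(k)\qquad(i\ge0,\ k\in\Z).
\end{equation}
A jump of size $x$ contributes to $h(k)$ only if $|k|+1\le|x|$. Its contributions have sum $x(x-1)/2$, and their first moment in $k$ is $(x^3-x)/6$. In particular
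\begin{equation}\label{hsum}
\sum_kh(k)=\frac1\beta,\qquad t\sum_kh(k)\min\{1,(|k|+1)t\}\le\Phi(t).
\end{equation}
By Markov's inequality, $(C_p^\pm)$ implies
\begin{equation}\label{hdecay}
h(\pm k)\le C\exp(-ck^{1-1/p})\qquad(k\ge0).
\end{equation}
Since $h(k)=\E(k-\xi)^+-k^+$, we have $h(k+1)-2h(k)+h(k-1)=p_k-1_{\{k=0\}}$. Thus
\[
\sum_kh(k)e^{ik\theta}=\frac{1-\E e^{i\theta\xi}}{2-2\cos\theta}\ne0\qquad(0<\theta<2\pi),
\]
by the assumption on the support. So Proposition \ref{wiener} applies to $h$.

Let $\rho=\PP^0(T=\infty)$, and for $n\ge1$ put
\[
A_n=\sum_{i\ge0}\mu(i)h_i(n-i),\quad u_n=\frac{\mu(n)}{A_n},\quad z_n=\frac{\rho}{A_n},\quad w_n=\log\frac{A_n}{A_{n+1}} .
\]
The next lemma rests on a discrete form of Tanaka's formula.

\begin{lemma}\label{l1}
Suppose that $X$ is inward, or that we are in case (II). Then $0<A_n<\infty$, the sequence $(u_n)$ is bounded, and
\begin{equation}\label{rec}
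A_{n+1}=A_n(1-d_nu_n-z_n).
\end{equation}
If $X$ is inward, then $\rho=0$. In case (II), $(z_n)\in\ell^p$. In both situations $|w_n|\le C_0(\ep_n+z_n)$ for a constant $C_0$.
\end{lemma}

\begin{proof}
Let $P$ be the transition matrix. Then $\mu P=\mu-\rho1_{\{0\}}$, and $0<\mu(i)<\infty$ by irreducibility. Fix $n\ge1$ and let $f(i)=(n-i)^+$. From $(n-x^+)^+=(n-x)^+-x^-$ we obtain
\[
Pf(i)-f(i)=h_i(n-i)+d_i1_{\{i<n\}}-h_i(-i).
\]
As $f$ has finite support,
\begin{equation}\label{tanaka}
\sum_{i\ge0}\mu(i)\big[h_i(n-i)+d_i1_{\{i<n\}}-h_i(-i)\big]=-\rho n .
\end{equation}
For $i\ge n$ the bracket equals $Pf(i)\ge0$, and for $i=n$ it is at least $\PP(\xi<0)/2$. Hence $\mu(n)\le C\sum_{i<n}\mu(i)(h_i(-i)+d_i^-)$. Since $\sum_ih_i(-i)<\infty$, Gronwall's inequality gives
\[
\mu(n)\le C\exp\Big(C\sum_{i<n}d_i^-\Big).
\]
So $\mu$ is bounded if $X$ is inward. In case (II), the bound $|d_i|\le C\ep_i$ and H\"older's inequality give $\mu(n)\le\exp(o(n^{1-1/p}))$, and (\ref{hdecay}) is available for $h(-n)$. In both situations $B=\sum_i\mu(i)h_i(-i)$ is finite, and (\ref{tanaka}) becomes
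\[
A_n=B-\sum_{0\le i<n}d_i\mu(i)-\rho n .
\]
Also $A_n\ge\mu(n)h_n(0)\ge\mu(n)h(0)/2>0$. This proves (\ref{rec}) and the boundedness of $(u_n)$. It also forces $\rho=0$ for an inward walk.

Consider case (II) with $\rho>0$. By (\ref{rec}),
\[
z_n\le C\ep_n+1-\frac{z_n}{z_{n+1}}\le C\ep_n+\log\frac{z_{n+1}}{z_n}.
\]
The first inequality shows that $(z_n)$ is bounded. Multiply by $z_n^{p-1}$, use $\log t\le(t^{p-1}-1)/(p-1)$, and sum. The last terms telescope, so
\[
\sum_{n\le N}z_n^p\le C\sum_{n\le N}\ep_nz_n^{p-1}+C .
\]
By H\"older's inequality, $(z_n)\in\ell^p$.

Finally, the numbers $d_nu_n+z_n$ are less than $1$ and tend to $0$, which gives the bound on $w_n$.
\end{proof}

\subsection{Inversion of the kernel}

\begin{lemma}\label{l2}
In cases (I) and (II), $u_n\to\beta$. Moreover $\sum_n\ep_n|u_n-\beta|<\infty$ in case (II), and also in case (I) if $\sum\Phi(\ep_n)<\infty$.
\end{lemma}

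\begin{proof}
Put $\eta_n=\ep_n+z_n$ for $n\ge1$, $\eta_0=1$, and $\eta_n=0$ for $n<0$. Let $S(n,k)$ be the sum of the $\eta_j$ over all $j$ between $n-k$ and $n$, both included. For every $M$,
\[
S(n,k)\le\sum_{j\le M}\eta_j+(|k|+1)^{1-1/p}\,\|(\eta_j)_{j>M}\|_p .
\]
Hence $\omega(k):=\sup_nS(n,k)=o(|k|^{1-1/p})$. Define $\bar h(k)=h(k)e^{C_0\omega(k)}$, except that in case (I) we put $\bar h(k)=h(k)$ for $k\le0$. By (\ref{hdecay}),
\begin{equation}\label{hbar}
\sum_{k>0}(k+1)\bar h(k)<\infty\ \text{ in case (I)},\qquad\sum_{k\in\Z}(|k|+1)\bar h(k)<\infty\ \text{ in case (II)}.
\end{equation}

Set $A_0=A_1$, $u_0=1/A_1$, and $u_i=\beta$ for $i<0$. Let $v_n=u_n-\beta$ and $\zeta=h*v$. The definition of $A_n$ reads
\[
\sum_{k\le n}u_{n-k}\frac{A_{n-k}}{A_n}h_{n-k}(k)=1\qquad(n\ge1).
\]
Therefore $\zeta_n=\sum_k\zeta(n,k)$, where
\begin{equation}\label{zeta}
\zeta(n,k)=\begin{cases}
u_{n-k}\Big[h(k)-\dfrac{A_{n-k}}{A_n}h_{n-k}(k)\Big],&n\ge1,\ k\le n,\\[6pt]
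\beta h(k),&n\ge1,\ k>n,\\
v_{n-k}h(k),&n\le0 .
\end{cases}
\end{equation}
We claim that
\begin{equation}\label{zbound}
|\zeta(n,k)|\le C\,\bar h(k)\min\{1,S(n,k)\}.
\end{equation}
In the first line of (\ref{zeta}), we have $|\log(A_{n-k}/A_n)|\le C_0S(n,k)$, and in case (I) also $A_{n-k}\le A_n$ for $k\le0$. The claim then follows from (\ref{hi}) and $|e^x-1|\le e^{x^+}\min\{1,|x|\}$. In the other two lines, either the term vanishes or $S(n,k)\ge\eta_0=1$.

By dominated convergence, $\zeta_n\to0$ as $n\to\infty$. Since $v$ is bounded, $v=\tilde h*\zeta$, and hence $v_n\to0$.

For the second assertion we use the inequality
\begin{equation}\label{split}
\sum_n\eta_{n+s}\min\{1,S(n,k)\}\le2\sum_n\eta_n\min\{1,m\eta_n\},\qquad m=|k|+1,\ s\in\Z .
\end{equation}
To prove it, write $\eta=\eta'+\eta''$ with $\eta'_n=\eta_n1_{\{\eta_n\le1/m\}}$, and split $S=S'+S''$ accordingly. By Cauchy--Schwarz, the left side is at most
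\[
\sum_n\eta''_n+\frac1m\sum_nS''(n,k)+\sum_n\eta'_{n+s}S'(n,k)\le2\sum_n\eta''_n+m\sum_n(\eta'_n)^2,
\]
and (\ref{split}) follows. Combining $v=\tilde h*\zeta$ with (\ref{zbound}) and (\ref{split}), we get
\[
\sum_n\eta_n|v_n|\le C\sum_n\eta_n\sum_k\bar h(k)\min\{1,(|k|+1)\eta_n\}.
\]
In case (II) this is at most $C\sum\eta_n^2<\infty$. In case (I) we have $z_n=0$, and it is at most $C\sum_{n\ge0}\Phi(\ep_n)$ by (\ref{hsum}), (\ref{hbar}) and $\Phi(t)\ge\sigma^2t^2$.
\end{proof}

\subsection{Proof of Proposition \ref{main}}
Inward walks are recurrent by Lemma \ref{l1}. In case (I), the two lemmas give
\begin{equation}\label{rough}
\mu(n)\sim\beta A_n,\qquad w_n=-\log(1-d_nu_n)=(\beta+o(1))\,d_n .
\end{equation}
Summing, we get $\log\mu(n)\sim-V_n$ when $V_n\to\infty$.

Now assume case (II), or case (I) with $\sum\Phi(\ep_n)<\infty$. Then $\sum\ep_n^2<\infty$ and $\sum|d_nv_n|<\infty$. The factors $1-d_iu_i$ are positive by (\ref{rec}), so
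\[
\Pi_n:=\prod_{i=1}^{n-1}(1-d_iu_i)\sim c\,e^{-V_n},\qquad\frac{A_n}{\Pi_n}=A_1-\rho\sum_{i=2}^n\frac1{\Pi_i}.
\]
If $\rho>0$, the positivity of $A_n$ gives $\sum e^{V_n}<\infty$, and hence $\sum e^{-V_n}=\infty$. Both tests then give the correct answer. If $\rho=0$, we get (\ref{S}) and therefore (\ref{P}).

It remains to show that $\sum1/\mu(n)=\infty$ when $\rho=0$. This is a standard Dirichlet form argument (compare \cite{GL}). Choose $a\ge1$ with $p_a(0)>0$. By (\ref{pert}), $P_{i,i+a}\ge c$ for all $i\ge0$. Let $f(i)$ be the probability, starting from $i$, of visiting $0$ before exceeding $N$, so that $f(0)=1$. Since $\mu$ is stationary and $f$ has finite support,
\[
\mathcal E_N:=\frac12\sum_{i,j}\mu(i)P_{ij}(f(i)-f(j))^2=\sum_i\mu(i)f(i)(f-Pf)(i)=1-Pf(0).
\]
By recurrence, $\mathcal E_N\to0$. Applying Cauchy--Schwarz to $1=\sum_{l\ge0}(f(la)-f(la+a))$ gives $1\le C\mathcal E_N\sum_l1/\mu(la)$. So the series diverges. \qed

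\section{Proof of Theorem \ref{t4}}\label{s3}

\subsection{One long jump: parts (a) and (b)}
In both examples the potential changes by a large amount over a distance that a single jump can cover. A long, almost flat stretch follows.

\begin{lemma}\label{l3}
Let $1<p\le\infty$, and let $0<F(n)\le1$ satisfy
\begin{equation}\label{heavy}
\liminf_{n\to\infty}\ n^{1/p-1}\log\frac1{F(n)}=0 .
\end{equation}
There are integers $N_0<n_1<N_1<n_2<\cdots$ with $N_m=\lceil2n_m^2/F(n_m)\rceil$ for $m\ge1$, and a positive nonincreasing sequence $(\ep_n)\in\ell^p$ tending to $0$, with the following properties. The first term $\ep_1$ is as small as we wish, $\ep_n=1/N_m$ on $(n_m,N_m]$, and
\[
\frac1{\log n}\sum_{1\le i\le n,\ i\notin W}\ep_i\to\infty,\qquad\text{where }W=\bigcup_{m\ge1}(n_m,N_m].
\]
\end{lemma}

\begin{proof}
Take $N_0$ large, and put $\ep_n=1/N_0$ for $1\le n\le N_0$. Given $N_{m-1}$, by (\ref{heavy}) we can choose $n_m\ge2N_{m-1}$ so that
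\[
\tfrac12\theta_mn_m\ge m\log\big((m+1)N_m+1\big),\qquad\text{where }\theta_m=n_m^{-1/p}/N_{m-1}.
\]
Put
\[
\ep_n=\max\Big\{\theta_m,\ \min\Big\{\frac1{N_{m-1}},\frac mn\Big\}\Big\}\qquad(N_{m-1}<n\le n_m),
\]
and $\ep_n=1/N_m$ on $(n_m,N_m]$. Since $1/N_m\le\theta_m\le1/N_{m-1}$, the sequence is nonincreasing and tends to $0$. For $p<\infty$, the sum of $\ep_n^p$ over $(N_{m-1},N_m]$ is at most $Cm^pN_{m-1}^{1-p}$. This is summable because $N_m\ge2^m$. For $n_m<n\le n_{m+1}$,
\[
\sum_{1\le i\le n,\ i\notin W}\ep_i\ge m\log\big((m+1)N_m+1\big)+\sum_{(m+1)N_m<i\le n}\frac{m+1}i\ge m\log n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (a)]
As $(C_p^+)$ fails, $F(n)=\PP(\xi>n)$ satisfies (\ref{heavy}). Use the sequence of Lemma \ref{l3} in (\ref{dir}). Then $V_n/\log n\to\infty$. The walk is inward, so it is recurrent and Lemma \ref{l1} applies. We have
\[
A_{n_m+1}\ge\mu(1)h_1(n_m)\ge cF(n_m).
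\]
The sum of $w_n$ over $(n_m,N_m]$ is at most $C_0$, so $A_n\ge cF(n_m)$ on this whole interval. The interval has length at least $n_m^2/F(n_m)$, and hence $\sum A_n=\infty$. But $\sum_nA_n\le C\sum_i\mu(i)$ by (\ref{hi}). So $X$ is null recurrent.
\end{proof}

\begin{proof}[Proof of (b)]
Apply Lemma \ref{l3} to $F(n)=\PP(\xi<-n)$. Fix $a<0<b$ in the support of $\xi$. At each site $i\ge1$ outside $W$, move mass $\ep_i$ from the jump $a$ to the jump $b$. Use the law of $\xi$ on $W$ and at $0$. Then $V_n/\log n\to-\infty$.

From each point of $[0,n_m]$ the walk jumps to $0$ with probability at least $F(n_m)/2$. So the expected number of visits to $[0,n_m]$ before $T$ is at most $2/F(n_m)$.

We use the gambler's ruin estimate \cite[Section 5.1]{LL}: a centred random walk with finite positive variance, started at $y\ge1$, exceeds $R\geq1$ before entering $(-\infty,0]$ with probability at most $Cy/R$. On $(n_m,N_m]$ the jumps of $X$ have the law of $\xi$, and $\sup_i\E\xi_i^+<\infty$. Hence, from any point of $[0,n_m]$, the probability of exceeding $N_m$ before the next visit to $[0,n_m]$ is at most $C/(N_m-n_m)$. On $\{T=\infty\}$ the walk almost surely exceeds every level. Thus
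\[
\rho\le\frac{C}{F(n_m)(N_m-n_m)}\le\frac C{n_m^2}\to0.\qedhere
\]
\end{proof}

\subsection{Staircase perturbations}
Fix a large $j_0$ and numbers $H_j\ge1/2$, $j\ge j_0$. Put
\[
\delta_j=e^{-j},\qquad L_j=\lceil H_j/(\kappa\delta_j)\rceil .
\]
Divide $\{1,2,\ldots\}$ into consecutive intervals $I_j$ of lengths $L_j$, and take $\ep_n=\delta_j$ on $I_j$ in (\ref{dir}). The difference between the increments of $-\log A_n$ and of $V_n$ across $I_j$ is
\[
\Delta_j=\sum_{n\in I_j}(w_n-\kappa\delta_j).
\]
Let $s=1$ if $\E|\xi|^3=\infty$ or $\Lambda<0$, and let $s=-1$ if $\Lambda>0$.

\begin{lemma}\label{l4}
Suppose that $(C_p^+)$ holds, that $(\ep_n)\in\ell^p$, and that $\E|\xi|^3=\infty$ or $\Lambda\ne0$. Then $s\Delta_j\ge cL_j\Phi(\delta_j)$ for all large $j$.
\end{lemma}

\begin{proof}
We are in case (I), and we use the notation of the proof of Lemma \ref{l2}. We drop the index $j$, and all limits are taken as $j\to\infty$. Put $\phi=\Phi(\delta)/\delta$. Note that $L\delta\ge1/(2\kappa)$ and $\phi\ge\sigma^2\delta$. On $I$ we have $w_n=-\log(1-\gamma\delta u_n)$, and $u_n\to\beta$. Hence
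\begin{equation}\label{D1}
\Delta=\gamma\delta\sum_{n\in I}v_n+\Big(\frac{\kappa^2}2+o(1)\Big)L\delta^2 .
\end{equation}

{\it Step 1: passing from $v$ to $\zeta$.} We have
\[
\sum_{n\in I}\Big(\zeta_n-\frac{v_n}\beta\Big)=\sum_kh(k)\Big(\sum_{n\in I-k}v_n-\sum_{n\in I}v_n\Big).
\]
The sets $I-k$ and $I$ differ in $2\min\{|k|,L\}$ points. Let $a=\min I$. If $k\le a/2$, all these points are at least $a/2$. So the right side is bounded in absolute value by
\[
o(1)\sum_kh(k)\min\{|k|,L\}+C\sum_{k>a/2}kh(k).
\]
Since $\min\{|k|,L\}\le CL\min\{1,|k|\delta\}$, the first term is $o(L\phi)$ by (\ref{hsum}). The second is $o(1)$, and $L\phi\ge c$. Therefore (\ref{D1}) becomes
\begin{equation}\label{D2}
\Delta=\kappa\delta\sum_kZ_k+\frac{\kappa^2}2L\delta^2+o(L\delta\phi),\qquad Z_k=\sum_{n\in I}\zeta(n,k).
\end{equation}
By monotonicity, $S(n,k)\le(|k|+1)\delta$ for $n\in I$, unless $k>0$ and $n$ is one of the first $k$ points of $I$. So (\ref{zbound}) and $L\delta\ge c$ give
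\begin{equation}\label{Zk}
|Z_k|\le C(|k|+1)\bar h(k)L\delta .
\end{equation}

{\it Step 2: the case $\E|\xi|^3<\infty$.} Here $\phi\asymp\delta$ and $\sum_k(|k|+1)\bar h(k)<\infty$. Write $h_i=h+\ep_ih^g$ for $i\ge1$. By the computation preceding (\ref{hsum}),
\[
\sum_kkh(k)=\frac{\E\xi^3}6,\qquad\sum_kh^g(k)=\frac12\Big(\sum_kk^2g_k+\gamma\Big).
\]
Fix $k$. Uniformly over those $n\in I$ with $n-k\in I$, (\ref{rough}) gives $A_{n-k}/A_n=1+(\kappa k+o(1))\delta$. There are at most $|k|$ other $n\in I$, and for them $\zeta(n,k)=o(1)$ by (\ref{zbound}). So by (\ref{zeta}),
\[
\frac{Z_k}{L\delta}\to-\beta\big[\kappa kh(k)+h^g(k)\big].
\]
By (\ref{Zk}) we may sum this limit over $k$. Inserting the result in (\ref{D2}) and using $\beta\gamma=\kappa$, we find
\[
\Delta=\Big(-\frac{\beta\kappa\Lambda}6+o(1)\Big)L\delta^2,
\]
as required.

{\it Step 3: the case $\E|\xi|^3=\infty$.} Now $\phi/\delta\to\infty$. By (\ref{Zk}) and (\ref{hbar}), $\sum_{k>0}|Z_k|\le CL\delta$. For $k\le0$ and $n\in I$,
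\[
\zeta(n,k)\ge u_{n-k}\,h(k)\Big(1-\frac{A_{n-k}}{A_n}\Big)-C\delta h(k),
\]
and the first term is nonnegative. If $n$ lies in the left half of $I$ and $j$ is large, (\ref{rough}) gives $\log(A_n/A_{n-k})\ge\frac12\kappa\delta\min\{|k|,L/2\}$. The first term is then at least $c\,h(k)\min\{1,|k|\delta\}$. Thus
\[
\sum_kZ_k\ge cL\sum_{k\le0}h(k)\min\{1,|k|\delta\}-CL\delta .
\]
A jump of size $-y<0$ contributes to the last sum the amount
\[
\sum_{l=0}^y(y-l)\min\{1,l\delta\}\ge\frac{y^2-1}6\min\{1,y\delta\}.
\]
Since $\E(\xi^+)^3<\infty$, that sum is therefore at least $c\phi-C\delta$. Now (\ref{D2}) gives $\Delta\ge cL\delta\phi$ for large $j$.
\end{proof}

\subsection{Proof of part (c)}
If $\delta_j\le t<e\delta_j$, then $\psi(\delta_j)\le\psi(t)$ and $\Phi(t)\le e^2\Phi(\delta_j)$. So the assumptions on $\psi$ imply
\begin{equation}\label{grid}
\sum_j\frac{\psi(\delta_j)}{\delta_j}<\infty,\qquad\liminf_{j\to\infty}\frac{\psi(\delta_j)}{\Phi(\delta_j)}=0 .
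\end{equation}

We choose the $H_j$ in rounds $m=0,1,2,\ldots$, keeping track of $y_j=\sum_{l=j_0}^{j-1}(H_l-1)$. Let $t_m=0$ if $s=1$, and $t_m=m$ if $s=-1$. Round $m$ starts at an index $j_m$ with $y_{j_m}=t_m$. Choose $k_m>j_m$ with $\psi(\delta_{k_m})\le2^{-m}\Phi(\delta_{k_m})$, and put
\[
H_j=2\quad(j_m\le j<k_m),\qquad H_{k_m}=\Big\lceil\frac{(m+1)\,\delta_{k_m}}{\Phi(\delta_{k_m})}\Big\rceil .
\]
Then $y_{k_m+1}$ is an integer, and it is at least $t_{m+1}$. Continue with $H_j=1/2$ until $y$ has come down to $t_{m+1}$. This defines $j_{m+1}\ge k_m+1$.

During round $m$ we have $y_j\ge t_m$, and $y_j$ takes each value in $\frac12\Z$ at most twice. Therefore
\begin{equation}\label{round}
\sum_{j_m\le j<j_{m+1}}e^{-y_j}\asymp e^{-t_m}.
\end{equation}
We have $L_j\le C/\delta_j$ unless $j$ is one of the $k_m$. Since $\Phi(t)\le\sigma^2t$, we also have $L_{k_m}\Phi(\delta_{k_m})\asymp m+1$. So by (\ref{grid}),
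\[
\sum_{n\ge1}\psi(\ep_n)\le C\sum_j\frac{\psi(\delta_j)}{\delta_j}+C\sum_m(m+1)2^{-m}<\infty .
\]
In particular $(\ep_n)\in\ell^p$, and Lemma \ref{l4} applies. With $D_j=\sum_{l<j}\Delta_l$, it gives
\begin{equation}\label{Dj}
sD_j\ge cm^2-C\qquad(j\ge j_m).
\end{equation}

At the first point $a_j$ of $I_j$ we have $V_{a_j}=j+y_j+O(1)$, because the rounding errors in the $L_l$ contribute at most $\kappa\sum\delta_l$. Also $A_{a_j}=A_1\exp(-V_{a_j}-D_j)$. By (\ref{rough}), both $V_n$ and $-\log A_n$ increase on $I_j$ by $(\kappa+o(1))\delta_j$ per site, and $\mu(n)\sim\beta A_n$. Since $L_j\delta_j\ge c$, summing geometric series yields
\[
\sum_{n\in I_j}e^{-V_n}\asymp e^{-y_j},\qquad\sum_{n\in I_j}\mu(n)\asymp e^{-y_j-D_j}.
\]
We combine this with (\ref{round}) and (\ref{Dj}). If $s=1$, then
\[
\sum_ne^{-V_n}\ge c\sum_m1=\infty,\qquad\sum_n\mu(n)\le C\sum_me^{-cm^2}<\infty .
\]
If $s=-1$, then
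\[
\sum_ne^{-V_n}\le C\sum_me^{-m}<\infty,\qquad\sum_n\mu(n)\ge c\sum_me^{cm^2-m}=\infty .
\]
The walk is inward and hence recurrent, so (c1) and (c2) follow. \qed

\subsection{Proof of Corollary \ref{cor}}
The jump laws have the form (\ref{dir}) with $g_{-1}=g_0=1$ and $g_1=g_2=-1$. Thus $\gamma=4$ and $\sum k^2g_k=-4$. From $q=p_1+2p_2$ we get $\sigma^2=2(q+p_2)$ and $\E\xi^3=6p_2$. Hence
\[
\kappa=\frac4{q+p_2},\qquad\Lambda=-12\,\frac{q-p_2}{q+p_2}<0 .
\]
The jumps are bounded, so $(C_\infty^+)$ holds and $\Phi(t)\asymp t^2$. Part (1) follows from Theorem \ref{t3} with $p=\infty$, part (2) from Theorem \ref{t1} with $p=2$, and part (3) from Theorem \ref{t4}(c1) with $p=\infty$. \qed

\end{document}
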